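\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{clrscode}
\newcommand{\out}{\mathit{out}}
\newcommand{\sig}{\mathit{sig}}

\title{Maintaining the Prime Decomposition of an MDD Constraint during Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
As a search shrinks the variable domains, a constraint stored as a
Multi-Valued Decision Diagram (MDD) may become a Cartesian product of
constraints on disjoint sets of variables. Domain entailment is the extreme
case in which all the sets are singletons. We show how to maintain the finest
such decomposition, however its parts interleave in the variable order. For an
MDD $(V,E)$ without long edges, the expected total time over a root-to-leaf
path in the search tree is $O(|E|\lg|V|)$, and the answers are always correct.
This equals the bound that Tiedemann, Andersen and Pagh gave for keeping the
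diagram reduced. The method also applies to table constraints and tree
decision diagrams. In contrast, under the Online Matrix-Vector conjecture, the
decompositions of the sub-diagrams at all nodes cannot be maintained and
queried in total time $O(|E|^{3/2-\varepsilon})$.
\end{abstract}

\section{Introduction}
In Constraint Programming, a solver that sees its problem fall into
independent parts can solve or count the parts separately, and so pay the sum
of their costs instead of the product. Global constraints get in the way of
this, because a global constraint appears to connect all the variables in its
scope, even when the current domains have made many of them independent.

The difficulty is particularly acute for the MDD constraint of Tiedemann,
Andersen and Pagh \cite{TAP}, whose purpose is to absorb many small
constraints into one. They keep the diagram reduced in expected time
$O(|E|\lg|V|)$ over a root-to-leaf path in the search tree, and use this to
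detect domain entailment. The solver thus learns when \emph{all} dependencies
have disappeared. We ask whether it can learn, at the same cost, about every
intermediate stage.

As an example, take the constraint whose solutions are $(2,2,2,2)$ and the
four Boolean tuples with $x_1=x_3$ and $x_2=x_4$. It is not a product. Once
the value $2$ is removed from the domain of $x_1$, it is the product of a
constraint on $\{x_1,x_3\}$ and one on $\{x_2,x_4\}$. Reduction does not
reveal this, as the layers of the reduced MDD have $1,2,4,2,1$ nodes.

We answer the question affirmatively for MDDs without long edges, that is,
without edges that skip variables. The idea is to treat each layer as a table,
and to split a table permanently as soon as it becomes a product, even if the
constraint as a whole has not. Every split shrinks the table enough to pay for
itself, and every decomposition of the constraint is exposed by a sequence of
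such local splits.

Section~\ref{sec:search} describes the operations to be supported.
Section~\ref{sec:rewrite} gives four rewriting rules and proves that they find
the decomposition. Sections~\ref{sec:merge} and~\ref{sec:split} show how to
notice that a rule applies, and Section~\ref{sec:main} proves the time bound.
Section~\ref{sec:other} treats related data structures and gives the
conditional lower bound.

\subsection{Related Work}
The closest work is that of Mann, Tack and Will \cite{MTW}, who integrate
decomposition into a propagation-based solver and point out that global
constraints must report their own decompositions. For the regular constraint
\cite{PESANT}, whose unfolded automaton is an MDD without long edges, they cut
at layers that contain a single node. This finds only factors made of
consecutive variables, and they regard the full decomposition as not
efficiently computable.

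For fixed domains, polynomial algorithms are in fact known. Bertacco and
Damiani \cite{BD} compute the more general disjoint-support decomposition of a
BDD in quadratic time. Lai, Liu and Yin \cite{LLY} compute the finest
conjunctive decomposition at every node of a BDD. Olteanu, Koch and Antova
\cite{OKA} factor a table with $N$ tuples of arity $n$ in time $O(nN\lg N)$;
see also \cite{EP}. However, a search path can contain as many propagation
steps as there are domain values, and a static algorithm would have to be
rerun at each of them. We know of no earlier incremental algorithm. Our
contributions are the following.
\begin{itemize}
\item We give a local rewriting system that finds the complete decomposition,
  and in which the tables created over a whole search path have $O(|E|)$ rows
  in total.
\item We implement it in expected time $O(|E|\lg|V|)$ per search path, for
  MDDs without long edges.
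\item We show that the decompositions at all nodes, which are what the
  algorithms of \cite{BD,LLY} compute, admit no comparable bound under the
  Online Matrix-Vector conjecture.
\end{itemize}

Several ingredients are borrowed. Our rule \proc{Prune} is the support
tracking of \cite{PESANT}. Our rule \proc{Merge} is the reduction step of
\cite{TAP}, called twin contraction for tree decision diagrams \cite{TDD}, and
as in \cite{TAP} we detect it by incrementally updated signatures. The test in
Lemma~\ref{lem:delta} adapts the commutator that Shpilka and Volkovich
\cite{SV} use to find variable-disjoint factors of polynomials.

\subsection{Notation}
The variables are $X=\{x_1,\dots,x_n\}$, with current domains
$D_1,\dots,D_n$.

\begin{definition}[MDD without long edges]
Such an MDD is a directed multigraph $(V,E)$ with layers $V_1,\dots,V_{n+1}$,
where $V_1$ contains only the root and $V_{n+1}$ only the terminal. Each edge
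goes from some $V_i$ to $V_{i+1}$ and is labelled by a value of $x_i$. The
edges leaving a node have distinct labels. The solutions are the label
sequences of root-to-terminal paths that lie in $D_1\times\dots\times D_n$.
\end{definition}

The MDD need not be reduced. We assume that initially every node except the
terminal has an outgoing edge and every domain value labels an edge.

Let $R$ be a nonempty relation on $X$. A set $A\subseteq X$ is
\emph{independent} if $R$ is the product of its projections on $A$ and
$X\setminus A$. Equivalently, overwriting the $A$-part of one tuple of $R$
with that of another always gives a tuple of $R$. Independent sets are closed
under complement and, by overwriting twice, under intersection. Hence the
minimal nonempty ones partition $X$.

\begin{definition}[Prime decomposition]
The minimal nonempty independent sets are the \emph{factors} of $R$, and the
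partition they form is its \emph{prime decomposition}. A relation with one
factor is \emph{prime}.
\end{definition}

Generalized arc consistency (GAC) means that every domain value occurs in a
solution. Under GAC, a constraint is domain entailed exactly when it has $n$
factors. We work on a word RAM with logarithmic word size and access to random
words, and use dictionaries with $O(1)$ expected amortized time per operation.

\section{Searching with a decomposing constraint}\label{sec:search}
We use the search model of \cite{TAP} with one extra query.
\begin{itemize}
\item $\proc{Remove}(S)$ deletes a set $S$ of variable-value pairs from the
  domains. It then restores GAC, or reports that no solution is left.
\item $\proc{Factor}(x)$ returns in constant time a name for the factor that
  contains $x$.
\end{itemize}
Assigning a variable is a special case of \proc{Remove}. Backtracking is done
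by undoing logged memory writes, which costs no more than making them. It
therefore suffices to bound the cost of initialization followed by a sequence
of calls to \proc{Remove}, ending at the first failure if there is one. We
regard this sequence as fixed but revealed online. This covers a solver that
chooses its calls from the domains and the decomposition, since neither
depends on our random choices.

\section{Rewriting the MDD}\label{sec:rewrite}
\subsection{Table forests}
A \emph{wire} $w$ has a finite set of values, whose size we write $|w|$. The
variables are wires, and all other wires are called \emph{internal}.

\begin{definition}[Table forest]
A \emph{table} $T$ has a set of input wires called \emph{columns}, one output
wire, a set of tuples over the columns called \emph{rows}, and a function
$\out$ from rows to values of the output wire. In a \emph{table forest}, every
internal wire is the output of exactly one table, no variable is an output,
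every wire is a column of at most one table, and there are no cycles. A wire
that is not a column is a \emph{top wire}. An internal top wire has just one
value.
\end{definition}

We write $|T|$ for the number of rows, and $X(w)$ for the set of variables at
or below $w$. An assignment is evaluated from the variables upwards. A table
outputs $\out(r)$ if its inputs form a row $r$, and fails otherwise. The
solutions of the forest are the assignments on which no table fails.

An MDD gives a forest with $n$ tables and $|E|$ rows. For $i\ge2$, let the
wire $w_i$ have value set $V_i$. Table $i$ has columns $w_i$ and $x_i$, output
$w_{i+1}$, and a row $(u,v)$ with output $c$ for each edge from $u\in V_i$ to
$c$ with label $v$. In table $1$ the column $w_1$ is omitted.

More generally, we start from any forest of $t$ nonempty tables with at most
two columns each and $m$ rows in total. We assume that every value occurs in
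some row, as an input or an output, and let $W$ be the largest size of an
internal wire. Put $\lambda=2\lg(2W)$.

\subsection{Four rules}
The \emph{context} of a value $y$ in column $w$ of $T$ is the set of pairs
$(c,z)$ such that $c$ is a tuple over the other columns and $(y,c)$ is a row
with output $z$.

\begin{definition}[Splitting]\label{def:split}
Let $(A,B)$ partition the columns of $T$ into nonempty sets. Then $T$
\emph{splits along} $(A,B)$ if its set of rows is a product $T_A\times T_B$ of
sets of tuples over $A$ and $B$, and there are functions $\out_A$ on $T_A$ and
$\out_B$ on $T_B$ with
\[
\out(a,b)=\out(a',b')\iff
\out_A(a)=\out_A(a')\ \text{ and }\ \out_B(b)=\out_B(b').
\]
\end{definition}

Each of the following rules is used only when no earlier one applies.
\begin{itemize}
\item \proc{Prune}. If a value of $w$ occurs in no row of some table that has
  $w$ as column or output, delete the value and all rows in which it occurs.
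\item \proc{Cut}. If a column has a single value, remove it from its table. It
  becomes a top wire.
\item \proc{Merge}. If two values $y,y'$ of an internal column $w$ of $T$ have
  equal contexts, delete $y'$ and the rows of $T$ that contain it. In the
  table producing $w$, replace the output $y'$ by $y$.
\item \proc{Split}. If $T$ splits along $(A,B)$, replace it by the tables
  $(T_A,\out_A)$ and $(T_B,\out_B)$. Their output wires $w_A,w_B$ have the
  images of $\out_A,\out_B$ as values. The values of the old output $w$
  correspond bijectively to the pairs of values of $w_A$ and $w_B$. If $w$ was
  a column of a table $T'$, replace it there by $w_A$ and $w_B$, rewriting the
  rows accordingly. A new wire with a single value is cut at once.
\end{itemize}
If $w_A$ and $w_B$ both have at least two values, we say that column $w$ of
$T'$ is \emph{divided}. Otherwise $T'$ changes only in names, and its rows are
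not touched.

All four rules preserve the set of solutions. \proc{Prune} discards only
values that no successful evaluation uses. \proc{Merge} does not affect the
outcome of $T$, and the other two rules only recode values.
Figure~\ref{fig:remove} shows the algorithm. It is initialized by
$\proc{Remove}(\emptyset)$.

\begin{figure}
\begin{codebox}
\Procname{$\proc{Remove}(S)$}
\li Delete the values in $S$ and the rows that contain them
\li \While no wire is empty and some rule applies
\li \Do apply the first applicable rule among \proc{Prune}, \proc{Cut}, \proc{Merge}, \proc{Split}
\End
\li \If some wire is empty
\li \Then report failure
\End
\end{codebox}
\caption{The algorithm. Unless it fails, the trees of the resulting forest
give the factors.}\label{fig:remove}
\end{figure}

In the example of the introduction, the second table has four rows with four
different outputs once the value $2$ is gone. It splits into two tables that
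copy $w_2$ to a wire $w'$ and $x_2$ to a wire $w''$. The third table now has
columns $w',w'',x_3$ and splits along $(\{w',x_3\},\{w''\})$. The first half
has a single output value, so the tree containing $x_1$ and $x_3$ is cut off.

\subsection{Completeness}
\begin{lemma}\label{lem:complete}
If no wire is empty and no rule applies, then GAC holds and the factors are
the nonempty variable sets of the trees.
\end{lemma}
\begin{proof}
Since \proc{Prune} does not apply, we can start from any value of any wire and
move outwards through its tree, choosing in each table a row that agrees with
the value already chosen. So every value is taken in some successful
evaluation, which gives GAC. The solution set is the product of those of the
trees. It remains to show that a tree with at least one variable represents a
prime relation $R$.

For a value $y$ of a wire $w$, let $U(w,y)$ be the set of assignments to the
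variables of the tree outside $X(w)$ on which no table outside the subtree of
$w$ fails when $w$ has value $y$. We have just seen that $U(w,y)$ is nonempty
and that some assignment to $X(w)$ evaluates to $y$.

We claim that $U(w,y)\neq U(w,y')$ if $w$ is internal and $y\ne y'$. This is
vacuous for the top wire, and we proceed downwards. Let $w$ be a column of a
table with output $w'$. The contexts of $y$ and $y'$ differ. So, after
possibly exchanging them, there is a row $(y,c)$ with an output $z$ such that
$(y',c)$ is either not a row or has an output $z'\neq z$. Take assignments
that make the other columns evaluate to $c$. Extend them by an element of
$U(w',z)$ in the first case, and by an element of the symmetric difference of
$U(w',z)$ and $U(w',z')$ in the second. The result lies in exactly one of
$U(w,y)$ and $U(w,y')$, proving the claim.

Suppose now that $R=R_{\rm red}\times R_{\rm blue}$ for a colouring of the
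variables that uses both colours. Let $w$ be a lowest wire such that $X(w)$
contains both colours, and let $T$ be the table producing it. Every column of
$T$ takes at least two values, so it has variables at or below it, and these
have one colour. This partitions the columns into nonempty sets $A$ (red) and
$B$ (blue).

For each tuple $a$ over $A$, fix an assignment $\tilde a$ to the red variables
of $X(w)$ that evaluates to $a$. Let $U_A(a)$ be the set of its completions in
$R_{\rm red}$. Define $\tilde b$ and $U_B(b)$ likewise. The completions of
$(\tilde a,\tilde b)$ in $R$ form the set
\[
U_A(a)\times U_B(b)=
\begin{cases}
U(w,\out(a,b)) & \text{if $(a,b)$ is a row of $T$,}\\
\emptyset & \text{otherwise.}
\end{cases}
\]
Thus $(a,b)$ is a row exactly when $U_A(a)$ and $U_B(b)$ are both nonempty. By
the claim, two rows have the same output exactly when they agree in both $U_A$
and $U_B$. So $T$ splits with $\out_A=U_A$ and $\out_B=U_B$, a contradiction.
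\qed
\end{proof}

\subsection{Complexity}
A table lives from its creation until it is split. Let $m_T$ be the number of
rows that $T$ has when it is created.

\begin{lemma}\label{lem:count}
Over any sequence of calls to \proc{Remove} the following hold.
\begin{enumerate}
\item[(a)] There are at most $m$ splits, and $\sum_T m_T\le5m$, summed over
  all tables that ever exist.
\item[(b)] A table always has at most $\lambda$ columns, and the sum of
  $\lg|w|$ over its internal columns is at most $\lambda$. The forest has at
  most $t\lambda$ columns.
\item[(c)] A table undergoes at most $\lambda$ divisions in its life.
\end{enumerate}
The same bounds hold if an intermediate forest is regarded as newly created.
\end{lemma}
\begin{proof}
When $T$ is split, every column has at least two values and all of them occur.
Hence $a=|T_A|$ and $b=|T_B|$ are at least $2$. The sum of $|T|-1$ over the
nonempty tables never increases, and the split lowers it by
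\[
(ab-1)-(a-1)-(b-1)=(a-1)(b-1)\ge ab/4\ge1 .
\]
The two new tables have $a+b\le ab$ rows together. This gives (a), and shows
that the total number of rows never increases.

Give a variable column weight $1$ and an internal column $w$ weight
$\max(1,\lg|w|)$. Each initial table has total weight at most $\lambda$. A
division preserves the weight, because $|w_A||w_B|=|w|$ and both sizes are at
least $2$. A split shares the weight of $T$ between the two new tables, and
all other changes can only lower weights. This gives (b). The weight of a
table minus its number of columns is nonnegative, never increases, and drops
by one at each division. This gives (c). We used only the bounds on rows and
weights, which hold for intermediate forests too. \qed
\end{proof}

Our goal is therefore to spend $O(\lambda m_T)$ time on $T$ over its whole
life. Rebuilding the data for all $\lambda$ columns at each of $\lambda$
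divisions would be too slow. We must handle a division in $O(1)$ time per row.

\section{Detecting equal contexts}\label{sec:merge}
In this section and the next we compute with indeterminates, and count an
arithmetic operation, a comparison or a dictionary access as one step. In
Section~\ref{sec:main} the indeterminates are replaced by random field
elements. We first apply \proc{Prune} exhaustively to the initial forest, in
$O(m)$ time, so that every value of a new table occurs in one of its rows.

\subsection{Storing a table}
For each value of each column, and for each output value, we keep a doubly
linked list of its rows and the length of that list. This detects
\proc{Prune} and \proc{Cut}, and a row can be deleted in $O(\lambda)$ steps.
When two output values of $T$ are merged, we discard the one that has absorbed
fewer values since $T$ was created. Each row is then relabelled at most
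$\lg W$ times.

Let $q_w$ be the size of column $w$ when it first appears in $T$. We number
its values from $0$ to $q_w-1$ and encode each row as a mixed radix integer. A
table never has more than two variable columns, so by
Lemma~\ref{lem:count}(b) a code fits in $O(1)$ words. When $w$ is divided, its
digit is overwritten by $y_A+q_{w_A}y_B<q_w$, and the other digits stay in
place. A subtuple is encoded by setting the remaining digits to zero. In
particular, the code of a row without one given column is found in $O(1)$
steps.

\subsection{Signatures}
For each internal column $w$ we use an indeterminate $h_{w,c}$ for each tuple
$c$ that occurs on the other columns, and an indeterminate $\gamma_{w,z}$ for
each output value $z$. Define
\[
\sig_w(y)=\sum_{(c,z)\text{ in the context of }y}h_{w,c}\,\gamma_{w,z}.
\]
Two values have equal contexts exactly when their signatures are equal. We
group the values of $w$ by signature in a dictionary, and keep a list of the
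groups with more than one member. Each row stores its $h_{w,c}$. Cutting or
dividing another column only renames the tuples $c$, so it requires no update.

For each output value $z$ we also keep a list $N_w(z)$, with an entry for each
$y$ that occurs in a row with output $z$. The entry holds the number of such
rows and the sum of their $h_{w,c}$, and is found through a dictionary. All
the data for one column is built in $O(|T|)$ steps, and is updated in $O(1)$
steps when a row is deleted.

When two output values are merged, we move, \emph{separately for each column},
the entries of the shorter list into the longer one, combining entries with
the same $y$. The merged value inherits the longer list and its indeterminate
$\gamma$. Each move changes one signature and takes $O(1)$ steps.

Before applying \proc{Merge} we check it exactly, by comparing first the
numbers of rows of $y$ and $y'$ and then their contexts. A successful check
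takes time linear in the number of rows that are then deleted.

\subsection{Complexity}
\begin{lemma}\label{lem:merge}
The operations of this section take $O(\lambda m_T)$ steps over the life of a
table $T$.
\end{lemma}
\begin{proof}
At most $3\lambda$ columns ever appear in $T$, and there are at most $m_T$ row
deletions and $m_T$ mergers of output values. So only the number of moves
needs an argument. Let $\varphi_q(\ell)=\ell\lg(8q/\ell)$, with
$\varphi_q(0)=0$. This function is increasing on $[0,2q]$. We use the
potential
\[
\Psi=\sum_{w}\sum_z\varphi_{q_w}(|N_w(z)|).
\]
Initially $\Psi\le\sum_w m_T(3+\lg q_w)\le4\lambda m_T$. Deletions and cuts do
not increase it. Merging lists of lengths $a\le b$ makes $a$ moves and lowers
$\Psi$ by at least
\[
\varphi_q(a)+\varphi_q(b)-\varphi_q(a+b)\ge a\lg\frac{a+b}{a}\ge a .
\]
When $w$ is divided, a list of length $\ell$ is replaced by its two
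projections. Their lengths satisfy $\ell_A,\ell_B\le\ell\le\ell_A\ell_B$. As
$q_{w_A}q_{w_B}\le q_w$, their joint potential is at most
\[
\ell\lg\frac{64\,q_{w_A}q_{w_B}}{\ell_A\ell_B}\le\varphi_{q_w}(\ell)+3\ell .
\]
A division therefore adds at most $3m_T$ to $\Psi$, and there are at most
$7\lambda m_T$ moves. \qed
\end{proof}

\section{Detecting splits}\label{sec:split}
\subsection{A polynomial test}
For each column $w$, take two blocks of indeterminates
$\alpha_w=(\alpha_{w,y})_y$ and $\beta_w=(\beta_{w,y})_y$, indexed by its
values. Let
\[
f_z(\alpha)=\sum_{r:\,\out(r)=z}\ \prod_w\alpha_{w,r_w},
\qquad
G=\sum_z f_z(\alpha)f_z(\beta).
\]
The polynomial $G$ has one monomial, with coefficient $1$, for each element of
\[
Q=\{(r,r') : r,r'\text{ are rows and }\out(r)=\out(r')\}.
\]
We view $Q$ as a relation on the columns, with entry $(r_w,r'_w)$ in column
$w$. Write $G^i$ for $G$ with both blocks of column $i$ replaced by fresh
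copies, and $G^{ij}$ for the result of doing this for both $i$ and $j$. Put
\[
\Delta_{ij}=G\,G^{ij}-G^iG^j .
\]

\begin{lemma}\label{lem:delta}
Let $T$ be a nonempty table.
\begin{enumerate}
\item[(a)] For a partition $(A,B)$ of the columns into nonempty sets, $T$
  splits along $(A,B)$ exactly when $A$ is independent in $Q$.
\item[(b)] Over any field and for columns $i\ne j$, we have $\Delta_{ij}=0$
  exactly when $T$ splits with $i$ and $j$ on different sides.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $T$ splits then $Q$ is a product, by Definition~\ref{def:split}.
Conversely, let $Q=Q_A\times Q_B$. Put $T_A=\{a:(a,a)\in Q_A\}$ and define
$T_B$ likewise. Since $r$ is a row exactly when $(r,r)\in Q$, the rows are
$T_A\times T_B$. For any fixed $b\in T_B$, the set $Q_A$ consists of the pairs
$a,a'\in T_A$ with $\out(a,b)=\out(a',b)$. So $Q_A$ is an equivalence
relation, and similarly so is $Q_B$. Let $\out_A$ and $\out_B$ map a tuple to
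its class.

(b) If $T$ splits in this way, then $G=G_AG_B$ with column $i$ only in $G_A$
and column $j$ only in $G_B$. Hence $\Delta_{ij}=0$.

Conversely, let $\Delta_{ij}=0$ and factor $G$ into irreducible polynomials.
Since $G$ has degree one in each block, each block occurs in exactly one
irreducible factor. Let $H$ be the factor in which $\alpha_i$ occurs, and let
$A$ be the set of columns with a block in $H$. Exchanging $\alpha$ and $\beta$
fixes $G$, so it maps $H$ to an irreducible factor $H^*$, which may be a
scalar multiple of $H$. The blocks occurring in $H$ or $H^*$ are exactly those
of the columns in $A$. Hence $G$ is the product of a polynomial in the blocks
of $A$ and a polynomial in the other blocks. Comparing monomials shows that
$A$ is independent in $Q$.

If $j$ were in $A$, then $H$ would contain original indeterminates of both $i$
and $j$, and so would divide neither $G^i$ nor $G^j$. But $H$ is irreducible
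and divides $GG^{ij}=G^iG^j$. So $j\notin A$, and (a) applies. \qed
\end{proof}

A \emph{watcher} maintains one $\Delta_{ij}$. Each row has eight monomials:
one for $\alpha$ and one for $\beta$ in each of $G,G^i,G^j,G^{ij}$. The
watcher stores these, their eight sums for each output value, and the four
totals. Deleting a row or merging two output values then takes $O(1)$ steps.

\subsection{Choosing the watchers}
A division changes the polynomial $G$, and we cannot afford to rebuild the
existing watchers. We will leave them unchanged and add just one.

A \emph{view} of $T$ is a partition of its columns into \emph{groups}. If we
regard each group as one column whose values are tuples, we get a table to
which Lemma~\ref{lem:delta} applies. Empty groups are allowed, and count as
columns with one value. We maintain a sequence of views $P_0,P_1,\dots$ with
these properties:
\begin{itemize}
\item $P_0$ has a single group.
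\item $P_k$ arises from $P_{k-1}$ by replacing one group with two, $I_k$ and
  $J_k$.
\item Every group of the last view has at most one column.
\end{itemize}
For $k\ge1$, watcher $k$ maintains $\Delta_{I_kJ_k}$ for the view $P_k$. It is
\emph{active} while both $I_k$ and $J_k$ are nonempty.

When $T$ is created, we form the sequence by separating the columns one at a
time. When $w$ is divided, $w_A$ and $w_B$ both take its place in its group in
every existing view, and we append a view that separates them. When a column
is cut, it leaves its group in every view. In an existing view, cuts and
divisions only rename the values of a group, so its watcher remains valid.

\begin{lemma}\label{lem:watch}
A nonempty table splits exactly when some active watcher has the value zero.
\end{lemma}
\begin{proof}
If watcher $k$ is active and zero, Lemma~\ref{lem:delta}(b) gives a split of
the view that separates $I_k$ from $J_k$. Both sides contain columns of $T$,
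so this is a split of $T$.

Conversely, let $T$ split along $(A,B)$. Take the least $k$ such that no group
of $P_k$ meets both $A$ and $B$. It exists by the last property, and $k\ge1$
by the first. The group of $P_{k-1}$ that meets both sides must be
$I_k\cup J_k$. So $I_k$ and $J_k$ are nonempty and lie on different sides.
Moreover $(A,B)$ gives a split of the view $P_k$, with empty groups placed on
either side. Hence watcher $k$ is active and zero. \qed
\end{proof}

\subsection{Performing \proc{Split}}
We keep a list of the active watchers that are zero. To find the split that
one of them announces, we fix a column $i$ and compute $\Delta_{ij}$ in the
last view for every other column $j$. By Lemma~\ref{lem:delta}, the set
$A=\{i\}\cup\{j:\Delta_{ij}\ne0\}$ is the factor of $Q$ that contains $i$.
Thus $T$ splits along $A$ and its complement $B$.

Again we check this exactly before applying the rule. We verify that $B$ is
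nonempty and that the projections satisfy $|T_A||T_B|=|T|$. We then fix a row
$(a_0,b_0)$, and set $\out_A(a)=\out(a,b_0)$ and $\out_B(b)=\out(a_0,b)$.
Finally we verify that $\out(a,b)$ and the pair $(\out_A(a),\out_B(b))$
determine each other over all rows. The check succeeds exactly when $T$ splits
along $(A,B)$.

\subsection{Complexity}
\begin{lemma}\label{lem:split}
The operations of this section take $O(\lambda m_T)$ steps over the life of a
table $T$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count} there are at most $2\lambda$ watchers. When a view is
appended, the values of a row on the two new groups are obtained in $O(1)$
steps from its code on the old group. Its eight monomials are obtained from
its $\alpha$- and $\beta$-monomials in the previous view, by dividing out the
indeterminate of the old group and multiplying by those of the new groups. So
a watcher is built in $O(|T|)$ steps. It is updated at most $2m_T$ times.

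The groups form a binary tree. When a column is cut we mark its leaf as empty,
and continue upwards while both children of a node are marked. This finds the
inactive watchers in $O(\lambda)$ steps in total. Finding and checking a split
takes $O(|T|)$ steps per column, and ends the life of $T$. \qed
\end{proof}

\section{Maintaining the decomposition}\label{sec:main}
We now replace every indeterminate by an independent, uniformly random nonzero
element of $\mathbb{F}_p$. Here $p=\Theta(m^3)$ is a sufficiently large prime,
which can be found in expected polylogarithmic time. The watchers store field
elements as fractions, so that division takes constant time too.

Polynomials that are equal remain equal after the substitution, so no
applicable rule is missed. Unequal polynomials may become equal, but the exact
checks prevent a wrong rule from being applied. If a check fails, we
\emph{restart}: we rebuild all the data for the current forest with new random
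elements, and continue.

To support \proc{Factor} we label every wire with the name of its tree. When a
tree falls into two, we traverse both parts in parallel and rename the one
that is finished first, as in \cite{ES}.

\begin{theorem}\label{thm:main}
Consider a table forest as in Section~\ref{sec:rewrite}, with $t$ tables of at
most two columns, $m$ rows, and at most $W$ values per internal wire. GAC and
the prime decomposition can be maintained over any sequence of calls to
\proc{Remove} in expected total time $O(m\lg(2tW))$, including initialization.
The answers are always correct. In particular, for an MDD $(V,E)$ without long
edges, the expected time over a root-to-leaf path in the search tree is
$O(|E|\lg|V|)$.
\end{theorem}
\begin{proof}
Only valid rules are applied, and a call that does not fail ends only when no
rule applies. So correctness follows from Lemma~\ref{lem:complete}.

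Call the computation from one start or restart to the next an \emph{attempt}.
By Lemmas~\ref{lem:count}, \ref{lem:merge} and~\ref{lem:split}, an attempt
takes expected time $O(\sum_T\lambda m_T)=O(\lambda m)$. This includes its one
possible failed check.

Compare an attempt with the run that starts from the same forest, uses true
indeterminates and breaks ties in the same way. That run does not depend on
the random field elements. It computes $O(\lambda m)$ signatures and
polynomials $\Delta$, each of degree $O(\lambda)$. The attempt behaves
identically, and so never fails a check, unless a nonzero $\Delta$ or a
nonzero difference of two signatures vanishes at the random point. By the
Schwartz--Zippel lemma \cite{SCHWARTZ,ZIPPEL}, a nonzero polynomial of degree
$\delta$ vanishes there with probability at most $\delta/(p-1)$. Since
$\lambda=O(\lg 2m)$, the probability of a restart is
$O(\lambda^3m^2/p)\le1/2$. So the expected number of attempts is at most two.

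It remains to bound the renaming. By Lemma~\ref{lem:count}(b), a tree has
$s=O(t\lambda)$ wires. Consider the sum of $s\lg s$ over all trees. It is
initially $O(t\lg 2t)$. Each of the at most $m$ splits adds one wire and
raises the sum by $O(\lg(t\lambda))$. When a tree falls into two, the sum
drops by at least the size of the smaller part, which pays for the traversal.
The total is $O(m\lg(t\lambda))=O(m\lg(2tW))$.

For an MDD we have $m=|E|$ and $t,W\le|V|$. \qed
\end{proof}

Counting the trees that contain a variable gives domain entailment detection
as a special case. The data structures occupy $O(\lambda m)$ words, so unlike
those of \cite{TAP} they may exceed the size of the MDD by a logarithmic
factor.

\section{Application to other data structures}\label{sec:other}
\subsection{Tables and tree decision diagrams}
A table constraint with $N$ tuples of arity $n$ gives an MDD with at most $nN$
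edges, namely its trie with the leaves identified. Its decomposition can thus
be maintained over a whole search path in expected time $O(nN\lg(2nN))$. For
$N\ge n$ this matches the bound of \cite{OKA} for a single decomposition.

A tree decision diagram \cite{TDD} has a set of nodes at each vertex of a
binary tree over the variables. Each pair of nodes at the two children of a
vertex is an input of at most one node at that vertex. So each inner vertex is
a table with two columns, and each leaf is a table with one. At the root we
keep only the rows that lead to the output node. Theorem~\ref{thm:main} gives
expected time $O(m\lg m)$ for a diagram with $m$ nodes and input pairs.

\subsection{Long edges}
Long edges can be expanded by giving each node a chain of dummy nodes through
the earlier layers, each accepting all values. If $d_{max}$ is the largest
domain size, this yields the bound $O((|E|+nd_{max}|V|)\lg(n|V|))$. We have
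not obtained a bound that is nearly linear in the size of the unexpanded
diagram.

\subsection{Decomposition at every node}
Diagrams with AND nodes \cite{AOMDD,LLY} also record decompositions that hold
only below a given node. One might hope to maintain these as well. Let $R_u$
be the relation spelled by the paths from $u$ to the terminal within the
current domains. Consider the query $\proc{Local}(u,x)$, which asks whether
$\{x\}$ is a factor of $R_u$.

In the Online Matrix-Vector problem we are given a Boolean $N\times N$ matrix
and then $N$ vectors, and must output each Boolean product before the next
vector arrives. It is conjectured \cite{HKNS} that for no $\varepsilon>0$ can
this be done in total time $O(N^{3-\varepsilon})$ with error probability at
most $1/3$.

\begin{proposition}
Assume this conjecture and let $\varepsilon>0$. No algorithm preprocesses an
MDD without long edges and then handles $O(|E|)$ value removals and
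\proc{Local} queries online in expected total time
$O(|E|^{3/2-\varepsilon})$.
\end{proposition}
\begin{proof}
Let $M_1,\dots,M_N$ be the columns of the matrix $M$, and let $M_0$ be the
zero vector. The variables are $x_1,x_2,y_1,\dots,y_N$. For $1\le k\le N$, the
root has an edge labelled $k$ to a node $u_k$. For $0\le i\le N$, the node
$u_k$ has an edge labelled $(k,i)$ to a node $c_i$, and from $c_i$ a path
spelling $M_i$ leads to the terminal. There are $\Theta(N^2)$ edges.

When the $k$th vector $b$ arrives, remove the value $(k,i)$ of $x_2$ for all
$i\ge1$ with $b_i=0$. In $R_{u_k}$ the variable $y_j$ is a function of $x_2$,
so $\{y_j\}$ is a factor exactly when $y_j$ is constant. Because of $M_0$,
this happens exactly when $(Mb)_j=0$. Hence $N$ queries give $Mb$, and all $N$
products would be found in expected time $O(N^{3-2\varepsilon})$. Stopping
after three times the expected time gives error probability at most $1/3$.
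\qed
\end{proof}

\section{Conclusion}
For an MDD constraint without long edges, the complete decomposition into
independent parts can be maintained in expected time $O(|E|\lg|V|)$ over a
root-to-leaf path in the search tree. Compiling many small constraints into
one such MDD therefore need not hide from the solver which variables have
become independent. It remains open whether a similar bound can be achieved
deterministically, in linear space, or without expanding long edges.

\end{document}
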